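# A Short Proof of the Dichotomy Theorem for Neurons with Binary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmitt (2004) classified the consistency problems for linear threshold neurons with weights 0 and 1 by two parameters of the sample: the number of ones in an example (sparseness) and the number of ones shared by two examples (coincidence). The problem is NP-complete once coincidence 1 and sparseness 4 are admitted, and solvable in linear time otherwise. We give a short proof of this theorem, including its version for bounded thresholds. The original hardness proof establishes a new variant of 1-IN-3SAT and then encodes it by examples of ten kinds. We replace both steps by one reduction from ordinary 3SAT. It uses an example for each clause, an example for each pair of complementary occurrences of literals, and two fixed examples. The tractable cases all follow from one translation of samples into clauses. Brief proofs of the companion dichotomies for maximum consistency are included.

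**Keywords:** linear threshold neuron, binary weights, consistency problem, dichotomy theorem, satisfiability

## 1. Introduction

Fitting a hypothesis to labeled data is the most basic task of a learning algorithm, and it can be intractable even for a single neuron. To understand why, one would like to know the simplest data on which the difficulty appears, and to have a proof that makes its source visible.

The *consistency problem* asks whether some hypothesis classifies a whole sample correctly. For a linear threshold neuron with real weights, linear programming answers this question. Pitt and Valiant (1988) showed that it becomes NP-complete when the weights are confined to $\{0,1\}$. The *maximum consistency problem*, where only a prescribed number of examples must be classified correctly, is NP-complete for real weights too (Höffgen et al., 1995).

Schmitt (2004) determined how far the samples can be restricted before these problems become easy. His central result concerns consistency with binary weights. This problem remains NP-complete if every example has at most four ones and any two examples share at most one. Lowering either number makes it solvable in linear time.

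Most of the effort in his proof goes into keeping the overlaps small. He starts from POSITIVE 1-IN-3SAT and repeatedly inserts an equality gadget, with five new variables and four clauses, until no two clauses share two variables. A second reduction, with ten kinds of examples, represents each variable by four weights. Its analysis determines the threshold, fixes the auxiliary weights, derives complementarity from a system of four inequalities, and finally recovers the 1-in-3 condition. Satisfiability problems with small overlaps have since been studied under the name of *linear* formulas (Porschen et al., 2014; Darmann and Döcker, 2019; Darmann et al., 2026). Starting from one of these would move the work of separating the clauses into a citation. We know of no proof of the dichotomy simpler than Schmitt's.

We show that this work is unnecessary. Give every *occurrence* of a literal its own coordinate. The clauses are then disjoint from the outset, and the one overlap that is permitted can be spent on a coordinate common to all of them. We never force two occurrences of a literal to have equal weights. It suffices to prevent complementary occurrences from both having weight 1, and a negative example with two ones does that. The proof therefore needs no intermediate problem and no gadgets for equality or negation. Its only external ingredient is the NP-completeness of 3SAT.

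On the tractable side, we translate a sample and a threshold $t$ into a formula by a single rule. For sparseness 3, the clauses without negations have length at most $4-t$, and the fully negated clauses have length $t$. Thus either all clauses have length at most two, or those of one sign have length at most one. Both situations are easy.

Section 2 fixes the notation and Section 3 states the theorems. Hardness is proved in Section 4, and the algorithms are given in Section 5. The proof of the main theorem consists of Sections 4.1 and 5.1.

**Bibliographic Note.** All theorems stated in Section 3 are due to Schmitt (2004). Our main contribution is the reduction in Section 4.1. Working with occurrences and their complementary pairs is the idea of Karp's (1972) reduction from satisfiability to CLIQUE. Padding a clause by an extra coordinate, and controlling the threshold by very small examples, are devices found in Schmitt's proof. Section 5 streamlines his algorithms, which already try each threshold and use 2SAT for threshold 2. The translation used there is the folklore encoding of cardinality constraints by clauses. The reduction in Section 4.2 is Schmitt's, building on Höffgen et al. (1995). It was already short, and we include it so that the entire classification is proved here.

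## 2. Neurons, Samples, and Problems

We identify a vector in $\{0,1\}^n$ with the set $X\subseteq\{1,\dots,n\}$ of coordinates at which it equals 1.

### 2.1 Neurons

A *neuron* with real weights $w_1,\dots,w_n$ and real threshold $t$ *accepts* $X$ if $\sum_{i\in X}w_i\ge t$, and *rejects* $X$ otherwise. The functions computed by neurons form the class $\mathcal L$.

A neuron with weights in $\{0,1\}$ is written $(W,t)$, where $W=\{i: w_i=1\}$. It accepts $X$ exactly when $|W\cap X|\ge t$. For $\ell\in\{0,1,2,\dots,\infty\}$, such neurons with $t\le\ell$ define the class $\mathcal B^\ell$. In particular, $\mathcal B=\mathcal B^\infty$ is the class with unrestricted threshold. Replacing $t$ by $\max\{0,\lceil t\rceil\}$ preserves both the function of $(W,t)$ and the bound $t\le\ell$. We may therefore take $t$ to be a non-negative integer.

### 2.2 Samples

A *sample* $S$ is a finite set of *examples* $(X,a)$ with $X\subseteq\{1,\dots,n\}$ and $a\in\{0,1\}$. The sets with label 1 are *positive* and form $\mathrm{Pos}(S)$. Those with label 0 are *negative* and form $\mathrm{Neg}(S)$. A set may carry both labels. The *domain* of $S$ is $\mathrm{Pos}(S)\cup\mathrm{Neg}(S)$.

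The sample has *sparseness* at most $d$ if every set in its domain has at most $d$ elements. It has *coincidence* at most $c$ if any two distinct sets in its domain have at most $c$ common elements.

### 2.3 Consistency Problems

A neuron is *consistent* with $S$ if it accepts all positive sets and rejects all negative ones. For a class $\mathcal F$ we consider two problems.

$\mathcal F$-CONSISTENCY
*Instance:* A sample $S$.
*Question:* Does $\mathcal F$ contain a function consistent with $S$?

MAX-$\mathcal F$-CONSISTENCY
*Instance:* A sample $S$ and an integer $k\ge0$.
*Question:* Does some function in $\mathcal F$ classify at least $k$ examples of $S$ correctly?

### 2.4 Algorithms and Standard Facts

As in Schmitt (2004), running times refer to a unit-cost random access machine with addition and subtraction. One pass over the input turns the examples into lists of coordinates.

The main theorem uses two standard facts.

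- 3SAT, the satisfiability problem for conjunctions of clauses with at most three literals each, is NP-complete (Karp, 1972).
- For clauses with at most two literals (2SAT), one can decide satisfiability, and find a satisfying assignment if there is one, in linear time (Aspvall et al., 1979).

For maximum consistency we use two more. VERTEX COVER, the question whether at most $r$ vertices of a given graph meet all its edges, is NP-complete (Karp, 1972). Feasibility of a system of rational linear inequalities is decidable in polynomial time (Khachiyan, 1979).

## 3. Dichotomy Theorems

The main theorem comprises Theorem 1 of Schmitt (2004), which is the case $\ell=\infty$, and his Theorem 2.

**Theorem 1**

(a) *Let $2\le\ell\le\infty$, $c\ge1$, and $d\ge4$. Then $\mathcal B^\ell$-CONSISTENCY is NP-complete on samples of coincidence at most $c$ and sparseness at most $d$.*

(b) *For every $\ell$, the problem is solvable in linear time on samples of sparseness at most 3, and on samples of coincidence 0. For $\ell\le1$ it is solvable in linear time on all samples.*

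The companion result comprises his Theorems 3, 4, and 5.

**Theorem 2** *Let $\mathcal F=\mathcal L$, or $\mathcal F=\mathcal B^\ell$ with $1\le\ell\le\infty$.*

(a) *Let $c\ge1$ and $d\ge2$. Then MAX-$\mathcal F$-CONSISTENCY is NP-complete on samples of coincidence at most $c$ and sparseness at most $d$.*

(b) *The problem is solvable in linear time on samples of sparseness at most 1, and on samples of coincidence 0. MAX-$\mathcal B^0$-CONSISTENCY is solvable in linear time on all samples.*

In both theorems, the algorithms output a suitable neuron whenever the answer is yes.

## 4. NP-Complete Problems

For binary weights, the neuron itself certifies membership in NP, since thresholds above $n+1$ are never needed. Hardness has to be shown only for the smallest values of $c$ and $d$, because larger bounds admit the same instances.

### 4.1 Consistency

**Proof of Theorem 1(a)** Let $\varphi$ be an instance of 3SAT. Delete all clauses that contain both a variable and its negation. Take one coordinate for each occurrence of a literal in $\varphi$, and two further coordinates $y$ and $z$. The clauses become pairwise disjoint sets $C_1,\dots,C_m$ of at most three coordinates each. Call a pair of occurrences a *conflict* if their literals are complementary. In polynomial time, construct the sample

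$$
\begin{aligned}
\text{positive:}&\quad \{y,z\}\ \text{ and }\ C_1\cup\{z\},\ \dots,\ C_m\cup\{z\};\\
\text{negative:}&\quad \{z\}\ \text{ and all conflicts.}
\end{aligned}
$$

Its sparseness is at most 4. Any two of the sets containing $z$ meet in $z$ alone. A conflict consists of two occurrences from different clauses, so no other set of the sample contains both. Hence the coincidence is at most 1.

Suppose an assignment satisfies $\varphi$. Let $W$ consist of $y$, $z$, and all occurrences of true literals. Every positive set contains at least two elements of $W$, and every negative set exactly one. So the neuron $(W,2)$ is consistent with the sample, and it is admissible for every $\ell\ge2$.

Conversely, suppose $(W,t)$ is consistent with the sample, for any threshold $t$. It accepts $C_j\cup\{z\}$ but rejects $\{z\}$, so $W$ meets every clause $C_j$. It accepts $\{y,z\}$, so $t\le2$. As conflicts are rejected, no conflict lies inside $W$. We can therefore make all literals with an occurrence in $W$ true simultaneously, and this satisfies $\varphi$. ∎

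### 4.2 Maximum Consistency

**Proof of Theorem 2(a)** For $\mathcal F=\mathcal L$, membership in NP follows by guessing the correctly classified examples and solving a linear program. After scaling, rejection of $X$ can be written as $\sum_{i\in X}w_i\le t-1$.

For hardness we follow Schmitt (2004). Let a graph $(V,E)$ and a number $r\le|V|$ be given. Take two coordinates $v,v'$ for each vertex $v$. Make $\{v,v'\}$ negative for each vertex, and make $\{u,v\}$ and $\{u',v'\}$ positive for each edge $uv$. This sample $S$ has sparseness at most 2 and coincidence at most 1. Put $k=|S|-r$, so that $r$ errors are allowed.

If $U$ is a vertex cover with $|U|\le r$, the neuron $(\{v,v':v\in U\},1)$ errs only on the sets $\{v,v'\}$ with $v\in U$.

Conversely, take a neuron with real weights and at most $r$ errors. For each edge $uv$ it errs on one of
$$\{u,v\},\quad\{u',v'\},\quad\{u,u'\},\quad\{v,v'\},$$
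for otherwise $w_u+w_v+w_{u'}+w_{v'}$ would be both at least $2t$ and less than $2t$. Choose one coordinate from each misclassified set and erase any primes. The result is a vertex cover of size at most $r$. ∎

## 5. Problems Solvable in Linear Time

Throughout this section, $P$ denotes the union of all positive sets of the sample.

### 5.1 Consistency

**Proof of Theorem 1(b)** Only a few thresholds need to be tried. For sparseness at most 3 we try the integers $0\le t\le\min\{\ell,4\}$, since every threshold from 4 on rejects the entire domain. In the other cases we try $0\le t\le\min\{\ell,1\}$. To justify this for coincidence 0, suppose a consistent neuron has $t\ge1$. Then every positive set is non-empty and distinct from, hence disjoint from, every negative set. So $(P,1)$ is consistent too.

Fix $t$ and regard the weights as Boolean variables. Let $\Phi_t$ be the conjunction of the clauses

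$$
\bigvee_{i\in Y}w_i\qquad\text{for } Y\subseteq X\in\mathrm{Pos}(S),\quad |Y|=\max\{|X|-t+1,\,0\}, \tag{1}
$$

$$
\bigvee_{i\in Y}\neg w_i\qquad\text{for } Y\subseteq X\in\mathrm{Neg}(S),\quad |Y|=t, \tag{2}
$$

where an empty clause is false. A positive set $X$ is misclassified exactly when at least $|X|-t+1$ of its weights are 0. A negative set is misclassified exactly when at least $t$ of its weights are 1. Thus the satisfying assignments of $\Phi_t$ are precisely the consistent weight vectors for threshold $t$.

The formula can be written down in linear time. For sparseness at most 3, each example contributes at most three clauses of length at most three. For $t\le1$ and any sparseness, an example $X$ contributes either at most one clause, of length at most $|X|$, or $|X|$ clauses of length one. It remains to solve $\Phi_t$.

- If $t\le1$, the clauses (2) have length at most one. Set the variables occurring in them to 0, as is forced, and all others to 1, which can only help the clauses (1). Then test whether this assignment satisfies $\Phi_t$.
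- If $t\ge3$, the sparseness is at most 3, so the clauses (1) have length at most one. Set the variables occurring in them to 1 and all others to 0, and test in the same way.
- If $t=2$, the sparseness is at most 3, so all clauses have length at most two. Use the algorithm for 2SAT.

Each case takes linear time and finds a satisfying assignment if one exists. ∎

### 5.2 Maximum Consistency

**Proof of Theorem 2(b)** Every neuron for $\mathcal B^0$ accepts all sets, so for this class we only test whether $|\mathrm{Pos}(S)|\ge k$.

Sparseness at most 1 implies coincidence 0, so assume that the sets in the domain are pairwise disjoint. Then the positive sets lie inside $P$ and all other sets of the domain avoid $P$. Any neuron classifies at most one example correctly for each set in the domain.

For $\mathcal L$, use weight $1$ on $P$ and weight $-1$ elsewhere. Take $t=0$ if the empty set is positive, and $t=1$ otherwise. Within the domain this neuron accepts exactly the positive sets. It thus attains the bound at every set and is optimal.

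For $\mathcal B^\ell$ with $\ell\ge1$, the neuron $(P,1)$ attains the bound at every non-empty set. All neurons with $t\ge1$ reject the empty set, so $(P,1)$ is optimal among them. All binary-weight neurons with $t=0$ accept everything. Hence the better of $(P,0)$ and $(P,1)$ is optimal.

Constructing these neurons, counting their correct classifications, and comparing with $k$ takes linear time. ∎

## 6. Conclusions

The proof shows that the boundary between sparseness 3 and 4 is the boundary between 2SAT and 3SAT, shifted by one. A clause with three literals becomes an example with four ones when the common coordinate $z$ is added. In the other direction, examples with three ones become clauses with two literals at threshold 2, and all other thresholds are handled by forced choices. Coincidence 1 is no obstacle to hardness, because different occurrences of a literal never have to agree.

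The reduction of Section 4.1 uses binary weights at one essential point: an accepted pair bounds the threshold by 2, so that every pair of coordinates with non-zero weights is accepted as well. It would be interesting to see which other finite sets of weights admit an equally direct argument.
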